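\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}

\begin{document}

\title[A short proof of the Moreau-Yosida error bound]
{A short proof of the error bound for the Moreau-Yosida approximation
of sparse posterior distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A point-mass spike-and-slab prior leads to a posterior distribution that
charges subspaces of many different dimensions. Atchad\'e (2015) smoothed such
distributions with the forward-backward envelope, and proved an explicit error
bound of order $\sqrt\gamma$ in the $\beta$-metric, where $\gamma$ is the
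smoothing parameter. We give a simpler proof of that theorem, under the same
assumptions and with slightly better constants. The main observation is that
the remainder is at most a constant plus a small multiple of the convex
potential against which it is integrated. One dilation of $\R^d$ then bounds its
exponential moment. In linear regression the argument also gives a bound that is
uniform in the response vector.
\end{abstract}

\maketitle

\section{Introduction}

Spike-and-slab priors \citep{MB88,GM97} express sparsity by giving each
coefficient a positive probability of being exactly zero. With suitable slabs
they recover sparse regression vectors at the optimal rate \citep{CSV15}. The
resulting posterior distribution is a mixture of $2^d$ mutually singular
components, so samplers designed for smooth densities do not apply to it
directly.

One remedy is to smooth the negative log-density. \citet{Per16} used the
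Moreau-Yosida envelope for this purpose in the log-concave case. Bounds on the
resulting bias, when the non-smooth term is Lipschitz, are given by
\citet{DMP18} and \citet{XZ26}. \citet{EVZ22} study the forward-backward
envelope of \citet{PSB14} for targets supported on a convex body. These results
concern targets that have a Lebesgue density. The spike-and-slab case was
treated by \citet{Atc15}, whose main result bounds the $\beta$-distance between
the posterior distribution $\check\Pi$ and its smoothed version
$\check\Pi_\gamma$ by an explicit quantity of order
$\sqrt\gamma$.\footnote{A later manuscript version \citep{Atc17} announces the
same rate for linear regression. Our theorem numbers and comparisons refer only
to the arXiv version of February 2016.} We know of no later simplification of
its proof.

\subsection{Main contribution}
We give a short, self-contained proof of this result, that is, of Theorems 6
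and 8 of \citet{Atc15}. The error is governed by the exponential moment of a
remainder $r_\gamma$ under a reference distribution. Given the sparsity pattern,
that distribution has a density proportional to $e^{-V_\gamma}$, where
$V_\gamma$ is convex on all of $\R^d$. We show that
\begin{equation}\label{eq:intro}
r_\gamma\le b+a\,(V_\gamma-\inf V_\gamma),\qquad a,b=O(\gamma).
\end{equation}
For any log-concave density proportional to $e^{-V}$ on $\R^d$, a dilation shows
that $e^{a(V-\inf V)}$ has mean at most $(1-a)^{-d}$. The required moment bound
follows at once.

The original proof expands $r_\gamma$ into four terms and factors the integral
into active and inactive coordinates. It evaluates one factor as a Gaussian
integral with perturbed variance, estimates the other by a dilation, and
recombines the two. With (\ref{eq:intro}), the expansion, the factorization and
the Gaussian computation are not needed. We obtain (\ref{eq:intro}) by writing
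$r_\gamma$ as the maximum of a quadratic function. The same formula compares the
envelope with $V_\gamma$, so the proximal map is not needed either.

Several ingredients are not new. The reference distribution, the comparison
(\ref{eq:sandwich}), the minorization drawn from it, and the idea of using a
dilation all come from \citet{Atc15}. In particular, our proof of
Theorem~\ref{thm:1} is a condensed form of the three lemmas used there, and the
main simplification is in Theorem~\ref{thm:2}. The dilation inequality is a
classical fact about log-concave densities; see \citet{FMW16} for related sharp
bounds. Absorbing a Lipschitz term into the quadratic penalty is the usual way
to compare the forward-backward and Moreau-Yosida envelopes \citep{STP17}. All
of these steps are proved below.

Section~\ref{sec:post} describes the posterior distributions, and
Section~\ref{sec:approx} defines the approximation and states the bounds.
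Section~\ref{sec:lm} treats linear regression, and Section~\ref{sec:disc} adds
two comments. The proofs are in the Appendix.

\subsection{Notation}
We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner
product on $\R^d$, $\|\cdot\|_1$ for the $\ell^1$-norm, and $\|\cdot\|_0$ for
the number of non-zero coordinates. Let $\Delta=\{0,1\}^d$. For
$\delta\in\Delta$, the coordinate-wise product $\theta_\delta=\delta\cdot\theta$
is the orthogonal projection of $\theta$ onto
$\R^d_\delta=\{\theta:\theta_j=0\text{ whenever }\delta_j=0\}$. Let $\mu_\delta$
be the Lebesgue measure of this subspace (the unit mass at $0$ if $\delta=0$).

The space $\Delta\times\R^d$ carries the metric
$(\|\delta-\delta'\|_0^2+\|\theta-\theta'\|^2)^{1/2}$. For a function $f$ on
this space, $\|f\|_\infty$ is its supremum norm, $\|f\|_{\mathsf L}$ its
Lipschitz constant, and $\nu(f)$ its integral against a measure $\nu$. The
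$\beta$-metric is
\[
\mathsf d_\beta(\nu,\nu')=\sup\big\{|\nu(f)-\nu'(f)|:\
\|f\|_\infty+\|f\|_{\mathsf L}\le1\big\}.
\]
We use the conventions $e^{-\infty}=0$ and $0\times\infty=0$.

\section{Posterior distributions with spike-and-slab priors}\label{sec:post}

The data $z$ are fixed throughout, and $\ell(\theta)$ is the negative
log-likelihood. The prior draws a pattern $\delta\in\Delta$ with probability
$\pi_\delta$. The coordinates with $\delta_j=1$ are then drawn independently
from a positive density $p$ on $\R$, and the others are set to zero. Put
\[
P(\theta|\delta)=
\begin{cases}
-\sum_{j:\,\delta_j=1}\log p(\theta_j)&\text{if }\theta\in\R^d_\delta,\\
+\infty&\text{otherwise,}
\end{cases}
\qquad h(\theta|\delta)=\ell(\theta)+P(\theta|\delta).
\]
The posterior distribution, which we take to be proper, is
\[
\check\Pi(\delta,\dd\theta)\propto
\pi_\delta\,e^{-h(\theta|\delta)}\mu_\delta(\dd\theta).
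\]

\section{The Moreau-Yosida approximation of the posterior}\label{sec:approx}

Our first assumption is H1 of \citet{Atc15}, without the second derivatives
required there.

\begin{assumption}\label{H1}
The function $\ell:\R^d\to\R$ is convex and differentiable. For each
$\delta\in\Delta$, the function $P(\cdot|\delta)$ is convex and has a
subgradient $g(u|\delta)$ at every $u\in\R^d_\delta$.
\end{assumption}

For $\gamma>0$, the forward-backward envelope of $h(\cdot|\delta)$ is
\begin{equation}\label{eq:env}
h_\gamma(\theta|\delta)=\inf_{x\in\R^d_\delta}
\Big[\ell(\theta)+\ip{\nabla\ell(\theta)}{x-\theta}+P(x|\delta)
+\frac{\|x-\theta\|^2}{2\gamma}\Big].
\end{equation}
The Moreau-Yosida approximation of $\check\Pi$ is
\[
\check\Pi_\gamma(\delta,\dd\theta)\propto
\omega_\delta\,e^{-h_\gamma(\theta|\delta)}\dd\theta,
\qquad\text{where }\ \omega_\delta=\pi_\delta(2\pi\gamma)^{\|\delta\|_0/2}.
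\]
It is called well-defined if the right-hand side has finite, non-zero mass.

\subsection{Connection with Gaussian spikes}
Take a draw from $\check\Pi$, and replace the coordinates with $\delta_j=0$ by
independent $\mathbf N(0,\gamma)$ variables. Since $\omega_\delta$ is
proportional to $\pi_\delta(2\pi\gamma)^{-(d-\|\delta\|_0)/2}$, the result has
distribution
\[
\tilde\Pi_\gamma(\delta,\dd\theta)\propto
\omega_\delta\,e^{-V_\gamma(\theta|\delta)}\dd\theta,
\qquad
V_\gamma(\theta|\delta)=h(\theta_\delta|\delta)
+\frac{\|\theta-\theta_\delta\|^2}{2\gamma}.
\]
The mean squared displacement in this construction is at most $\gamma d$. Hence,
for bounded Lipschitz $f$,
\begin{equation}\label{eq:noise}
|\tilde\Pi_\gamma(f)-\check\Pi(f)|\le\|f\|_{\mathsf L}\sqrt{\gamma d}.
\end{equation}
Under H\ref{H1}, the function $V_\gamma(\cdot|\delta)$ is finite and convex on
$\R^d$.

\subsection{Approximation bounds}
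As in \citet{Atc15}, define\footnote{The function $r_\gamma$ is Lebesgue
measurable for any choice of $g$, because $\delta\cdot g(\cdot|\delta)$ agrees
$\mu_\delta$-almost everywhere with the gradient of $P(\cdot|\delta)$ along
$\R^d_\delta$.}
\begin{align*}
r_\gamma(\delta,\theta)
&=\ip{\nabla\ell(\theta)-\nabla\ell(\theta_\delta)}{\theta-\theta_\delta}
+\frac\gamma2\big\|\delta\cdot\nabla\ell(\theta)
+\delta\cdot g(\theta_\delta|\delta)\big\|^2,\\
\varrho_\gamma(z)&=\log\tilde\Pi_\gamma(e^{r_\gamma}).
\end{align*}
The following statement contains Theorem 6 of that paper.

\begin{theorem}\label{thm:1}
Assume H\ref{H1} and let $\gamma>0$. Suppose that $\check\Pi_{\gamma_0}$ is
well-defined for some $\gamma_0\ge\gamma$, or that $\varrho_\gamma(z)<\infty$.
Then $\check\Pi_\gamma$ is well-defined, and
\begin{equation}\label{eq:beta}
\mathsf d_\beta(\check\Pi_\gamma,\check\Pi)
\le\max\Big\{\sqrt{\gamma d},\ 2\big(1-e^{-\varrho_\gamma(z)}\big)\Big\}
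\le\sqrt{\gamma d}+2\big(1-e^{-\varrho_\gamma(z)}\big).
\end{equation}
\end{theorem}
\begin{proof}
This is proved in Section~\ref{pf:1}.
\end{proof}

To bound $\varrho_\gamma(z)$ we use the second assumption of \citet{Atc15}.

\begin{assumption}\label{H2}
There are constants $L_1,L_2\ge0$ and $c(\delta)\in\R$ such that, for all
$\theta,\theta'\in\R^d$, $\delta\in\Delta$ and $u\in\R^d_\delta$,
\begin{enumerate}
\item $\|\nabla\ell(\theta)-\nabla\ell(\theta')\|\le L_1\|\theta-\theta'\|$,
\item $\|\delta\cdot\nabla\ell(u)\|^2\le2L_2\,\ell(u)$,
\item $\|\delta\cdot g(u|\delta)\|^2\le c(\delta)+2L_2P(u|\delta)$.
\end{enumerate}
\end{assumption}

Set
\[
m(\delta)=\inf h(\cdot|\delta)=\inf V_\gamma(\cdot|\delta),\qquad
\mathcal R(z)=\max_\delta m(\delta)\le\max_\delta\,[\ell(0)+P(0|\delta)].
\]
These numbers are finite. Indeed, H\ref{H2}-(2) with $\delta=(1,\dots,1)$ makes
$\ell$ nonnegative (or constant, if $L_2=0$), and the log-concave density $p$ is
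bounded. Write $G(u|\delta)=\delta\cdot(\nabla\ell(u)+g(u|\delta))$. Adding
H\ref{H2}-(2) and H\ref{H2}-(3), and using
$\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, gives
\begin{equation}\label{eq:growth}
\tfrac14\|G(u|\delta)\|^2\le\kappa+L_2\,[h(u|\delta)-m(\delta)],
\qquad\delta\in\Delta,\ u\in\R^d_\delta,
\end{equation}
with $\kappa=\max_\delta\,[\frac12c(\delta)+L_2m(\delta)]$.

\begin{theorem}\label{thm:2}
Assume H\ref{H1}-H\ref{H2}, and let $\gamma>0$ satisfy
$4\gamma\max(L_1,L_2)\le1$. Then $\check\Pi_\gamma$ is well-defined,
\eqref{eq:beta} holds, and
\begin{align}
\varrho_\gamma(z)&\le3\gamma\,\big[\kappa+d\max(L_1,2L_2)\big]\label{eq:rho}\\
&\le3\gamma\Big[\frac12\max_\delta c(\delta)+d(L_1+2L_2)
+L_2\mathcal R(z)\Big].\label{eq:rho:old}
\end{align}
All conclusions except \eqref{eq:rho:old} remain true without
H\ref{H2}-(2) and H\ref{H2}-(3), provided that the $m(\delta)$ are finite and
that $\kappa$ and $L_2\ge0$ satisfy \eqref{eq:growth}.
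\end{theorem}
\begin{proof}
This is proved in Section~\ref{pf:2}.
\end{proof}

Inequalities (\ref{eq:beta}) and (\ref{eq:rho:old}) give Theorem 8 of
\citet{Atc15}, with the same constants and the same range of $\gamma$. In
particular $\mathsf d_\beta(\check\Pi_\gamma,\check\Pi)=O(\sqrt\gamma)$ as
$\gamma\downarrow0$.

\section{Application to sparse Bayesian linear regression}\label{sec:lm}

Consider a response $z\in\R^n$, a design matrix $X\in\R^{n\times d}$ and an
elastic-net slab:
\[
\ell(\theta)=\frac{\|z-X\theta\|^2}{2\sigma^2},\qquad
p(x)\propto e^{-\lambda|x|-\eta x^2/2},
\]
where $\lambda,\eta\ge0$ are not both zero. In the notation of \citet{Atc15},
$\lambda=\alpha\lambda_1/\sigma^2$ and $\eta=(1-\alpha)\lambda_2/\sigma^2$.
Here H\ref{H1} holds with $g(u|\delta)=\lambda\sign(u)+\eta u$, where
$\sign(0)=0$, and H\ref{H2}-(1) holds with $L_1$ equal to the largest eigenvalue
of $X'X/\sigma^2$.

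\begin{corollary}\label{cor}
In each of the following cases, $\check\Pi_\gamma$ is well-defined and satisfies
\eqref{eq:beta} for every $z\in\R^n$.
\begin{enumerate}
\item If $\eta\le L_1$ and $4\gamma L_1\le1$, then
\[
\varrho_\gamma(z)\le\frac{3\gamma}2\lambda^2d
+3\gamma L_1\Big(2d+\frac{\|z\|^2}{2\sigma^2}\Big).
\]
\item If $0<4\gamma(L_1+\eta)\le1$, then
\[
\varrho_\gamma(z)\le6\gamma d\,(2\lambda^2+L_1+\eta).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
This is proved in Section~\ref{pf:cor}.
\end{proof}

Part (1) is Corollary 9 of \citet{Atc15}, with $2d$ in place of $3d$. Part (2)
removes the dependence on $z$. This is possible because (\ref{eq:growth})
involves only the excess of $h$ over its infimum.

\section{Further discussion}\label{sec:disc}

The term $\sqrt{\gamma d}$ in (\ref{eq:beta}) comes only from the inactive
coordinates. If $f$ depends on $(\delta,\theta)$ only through
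$(\delta,\theta_\delta)$, then $\tilde\Pi_\gamma(f)=\check\Pi(f)$. By
(\ref{eq:split}) below, the error for such an $f$ is at most
$2\varrho_\gamma(z)\|f\|_\infty$. So, under H\ref{H1}-H\ref{H2}, setting the
inactive coordinates of a draw from $\check\Pi_\gamma$ to zero leaves a total
variation error of order $\gamma$.

All the bounds above hold for fixed data. Theorem 10 of \citet{Atc15} is a
separate estimate for linear regression, in which $\varrho_\gamma$ is averaged
over the data and the bound does not vanish with $\gamma$. We do not treat it
here.

\section{Appendix: Proofs}

Except when summing over patterns, we fix $\delta$ and drop it from the
notation. We also write $V$ for $V_\gamma$. For $\theta\in\R^d$, put
\[
u=\theta_\delta,\qquad v=\theta-u,\qquad
D=\nabla\ell(\theta)-\nabla\ell(u),\qquad G=G(u).
\]
Then $V(\theta)=h(u)+\|v\|^2/(2\gamma)$ and
$r_\gamma(\theta)=\ip Dv+\frac\gamma2\|\delta\cdot D+G\|^2$. The letter $w$
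always denotes a vector in $\R^d_\delta$, so $w$ is orthogonal to $v$.
Completing the square in $w$ gives the formula on which both theorems rest:
\begin{equation}\label{eq:var}
r_\gamma(\theta)=\max_w\Big[\ip D{v-w}-\ip Gw-\frac{\|w\|^2}{2\gamma}\Big].
\end{equation}

\subsection{Proof of Theorem \ref{thm:1}}\label{pf:1}
Substituting $x=u+w$ in (\ref{eq:env}) shows that $V(\theta)-h_\gamma(\theta)$
equals
\[
\sup_w\Big[\ell(u)-\ell(\theta)+\ip{\nabla\ell(\theta)}{v-w}
+P(u)-P(u+w)-\frac{\|w\|^2}{2\gamma}\Big].
\]
At $w=0$ the bracket is nonnegative, by convexity of $\ell$. For every $w$ it is
at most the bracket in (\ref{eq:var}), because
$\ell(u)-\ell(\theta)\le-\ip{\nabla\ell(u)}v$ and
$P(u)-P(u+w)\le-\ip{g(u)}w$. Therefore
\begin{equation}\label{eq:sandwich}
0\le V-h_\gamma\le r_\gamma.
\end{equation}

Let $C_\gamma=\sum_\delta\omega_\delta\int e^{-h_\gamma}\dd\theta$ and
$\tilde C_\gamma=\sum_\delta\omega_\delta\int e^{-V}\dd\theta\in(0,\infty)$. By
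(\ref{eq:sandwich}),
$\tilde C_\gamma\le C_\gamma\le e^{\varrho_\gamma(z)}\tilde C_\gamma$. Also
$C_\gamma$ is nondecreasing in $\gamma$, since $\omega_\delta$ and
$e^{-h_\gamma}$ are. So $0<C_\gamma<\infty$ under either hypothesis.

Put $\epsilon=e^{-\varrho_\gamma(z)}\in[0,1]$. The bounds just obtained give
$e^{-h_\gamma}/C_\gamma\ge\epsilon\,e^{-V}/\tilde C_\gamma$. Hence
$\check\Pi_\gamma-\epsilon\tilde\Pi_\gamma$ and $(1-\epsilon)\check\Pi$ are both
nonnegative measures of mass $1-\epsilon$. It follows that, for bounded
measurable $f$,
\begin{equation}\label{eq:split}
|\check\Pi_\gamma(f)-\check\Pi(f)|
\le\epsilon\,|\tilde\Pi_\gamma(f)-\check\Pi(f)|+2(1-\epsilon)\|f\|_\infty.
\end{equation}
For $\|f\|_\infty+\|f\|_{\mathsf L}\le1$, this and (\ref{eq:noise}) give
(\ref{eq:beta}).\qed

\subsection{Proof of Theorem \ref{thm:2}}\label{pf:2}
Let $a=\gamma\max(2L_1,3L_2)\le3/4$. By H\ref{H2}-(1) and orthogonality,
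\[
\ip D{v-w}\le\frac{L_1}2\big(\|v\|^2+\|v-w\|^2\big)
=L_1\|v\|^2+\frac{L_1}2\|w\|^2.
\]
Insert this in (\ref{eq:var}), note that
$\frac1{2\gamma}-\frac{L_1}2\ge\frac1{3\gamma}$, and maximize over $w$. With
(\ref{eq:growth}) we get
\begin{equation}\label{eq:key}
r_\gamma(\theta)\le L_1\|v\|^2+\frac{3\gamma}4\|G\|^2
\le3\gamma\kappa+a\,[V(\theta)-m],
\end{equation}
because $V(\theta)-m$ is the sum of the nonnegative terms $\|v\|^2/(2\gamma)$
and $h(u)-m$.

For any $y\in\R^d$, convexity of $V$ and a change of variable give
\[
\int e^{a[V(\theta)-V(y)]}e^{-V(\theta)}\dd\theta
\le\int e^{-V((1-a)\theta+ay)}\dd\theta
=(1-a)^{-d}\int e^{-V(\theta)}\dd\theta.
\]
Let $V(y)\downarrow m$ and apply (\ref{eq:key}). Multiplying by $\omega_\delta$
and summing over $\delta$, we obtain
\[
e^{\varrho_\gamma(z)}\le e^{3\gamma\kappa}(1-a)^{-d}.
\]
On $[0,1/4]$ we have $1-2x\ge e^{-3x}$ and $1-3x\ge e^{-6x}$: by convexity it is
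enough to check $x=1/4$, where both reduce to $\log2\le3/4$. So
$1-a\ge e^{-3\gamma\max(L_1,2L_2)}$, which proves (\ref{eq:rho}). In particular
$\varrho_\gamma(z)<\infty$, and Theorem~\ref{thm:1} applies. So far
H\ref{H2}-(2) and H\ref{H2}-(3) have entered only through (\ref{eq:growth}).
Finally, (\ref{eq:rho:old}) holds because
$\kappa\le\frac12\max_\delta c(\delta)+L_2\mathcal R(z)$.\qed

\subsection{Proof of Corollary \ref{cor}}\label{pf:cor}
(1) We have $\|\nabla\ell\|^2\le2L_1\ell$ and, since $\eta\le L_1$,
\[
\|g(u)\|^2\le\lambda^2d+2\eta\Big(\lambda\|u\|_1+\frac\eta2\|u\|^2\Big)
\le\lambda^2d+2L_1[P(u)-P(0)].
\]
Thus H\ref{H2} holds with $L_2=L_1$ and
$c(\delta)=\lambda^2d-2L_1P(0|\delta)$. As $m(\delta)\le\ell(0)+P(0|\delta)$, we
get $\kappa\le\frac12\lambda^2d+L_1\ell(0)$. Now apply Theorem~\ref{thm:2}.

(2) Let $L_2=L_1+\eta$. The quadratic part of $h$ has Hessian at most $L_2I$,
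and $\|u+w\|_1-\|u\|_1-\ip{\sign(u)}w\le2\|w\|_1$. Hence
\[
-\infty<m\le h(u+w)\le h(u)+\ip Gw+\frac{L_2}2\|w\|^2+2\lambda\|w\|_1.
\]
The choice $w=-G/L_2$ gives $\frac12\|G\|^2\le L_2[h(u)-m]+2\lambda\|G\|_1$.
Since $2\lambda\|G\|_1\le\frac14\|G\|^2+4\lambda^2d$, inequality
(\ref{eq:growth}) holds with $\kappa=4\lambda^2d$. The last assertion of
Theorem~\ref{thm:2} gives the result.\qed

\begin{thebibliography}{99}

\bibitem[Atchad\'e(2015)]{Atc15}
Atchad\'e, Y.~F. (2015). A Moreau-Yosida approximation scheme for a class of
high-dimensional posterior distributions. arXiv:1505.07072, version of February
2016.

\bibitem[Atchad\'e(2017)]{Atc17}
Atchad\'e, Y.~F. (2017). A forward-backward approximation scheme for a class of
high-dimensional posterior distributions. Manuscript,
\texttt{math.bu.edu/people/atchade/m\_approx.pdf}.

\bibitem[Castillo et~al.(2015)]{CSV15}
Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear
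regression with sparse priors. \emph{Ann. Statist.} \textbf{43}, 1986--2018.

\bibitem[Durmus et~al.(2018)]{DMP18}
Durmus, A., Moulines, E. and Pereyra, M. (2018). Efficient Bayesian computation
by proximal Markov chain Monte Carlo: when Langevin meets Moreau.
\emph{SIAM J. Imaging Sci.} \textbf{11}, 473--506.

\bibitem[Eftekhari et~al.(2022)]{EVZ22}
Eftekhari, A., Vargas, L. and Zygalakis, K. (2022). The forward-backward
envelope for sampling with the overdamped Langevin algorithm. arXiv:2201.09096.

\bibitem[Fradelizi et~al.(2016)]{FMW16}
Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of
information content for log-concave densities. In \emph{High Dimensional
Probability VII}. Birkh\"auser. arXiv:1508.04093.

\bibitem[George and McCulloch(1997)]{GM97}
George, E.~I. and McCulloch, R.~E. (1997). Approaches for Bayesian variable
selection. \emph{Statist. Sinica} \textbf{7}, 339--373.

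\bibitem[Mitchell and Beauchamp(1988)]{MB88}
Mitchell, T.~J. and Beauchamp, J.~J. (1988). Bayesian variable selection in
linear regression. \emph{J. Amer. Statist. Assoc.} \textbf{83}, 1023--1032.

\bibitem[Patrinos et~al.(2014)]{PSB14}
Patrinos, P., Stella, L. and Bemporad, A. (2014). Forward-backward truncated
Newton methods for convex composite optimization. arXiv:1402.6655.

\bibitem[Pereyra(2016)]{Per16}
Pereyra, M. (2016). Proximal Markov chain Monte Carlo algorithms.
\emph{Stat. Comput.} \textbf{26}, 745--760.

\bibitem[Stella et~al.(2017)]{STP17}
Stella, L., Themelis, A. and Patrinos, P. (2017). Forward-backward quasi-Newton
methods for nonsmooth optimization problems. \emph{Comput. Optim. Appl.}
\textbf{67}, 443--487.

\bibitem[Xin and Zhang(2026)]{XZ26}
Xin, Y. and Zhang, Z. (2026). Active-trace complexity bounds for Moreau--Yosida
unadjusted Langevin sampling. arXiv:2608.13467.

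\end{thebibliography}

\end{document}
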